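# Greedy Distributional Learning for Exponential Utility: Convergence to the Porteus Policy in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential utility in discounted Markov decision processes has a direct formulation and a recursive one, due to Porteus. Thoppe et al. (2026) use the second as a surrogate for the first. They also show that the two can prefer different policies, even in irreducible MDPs with discount factor close to one. We ask where an agent ends up if it uses no surrogate, estimates the direct utility itself, and acts greedily, as risk-sensitive distributional reinforcement learning does. We prove that it ends up at the Porteus policy. Suppose that every stationary policy is irreducible, the rewards are generic, and the discount factor is close enough to one. Then the Porteus-optimal policy is the only stationary policy that is greedy for its own direct Q-values. Moreover, tabular distributional Q-learning with exponential-utility action selection converges almost surely to this policy and its return distribution, from any initialization. The proof rests on a curvature estimate for the log-Laplace transforms of the iterates. In every MDP, the Porteus fixed point bounds the limiting utility estimates. Finally, the long horizon matters: at discount factor $1/2$, finding a policy that is approximately greedy for its own direct Q-values is PPAD-hard.

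## 1 Introduction

An expected return says little about rare losses, and risk-sensitive reinforcement learning (RL) replaces it by a criterion that penalizes them. A common way to do so is to learn the distribution of the return and pick, at each state, the action whose distribution scores best (Morimura et al., 2010; Dabney et al., 2018). The rule is easy to implement. In general, however, it is not clear that it converges, or what it optimizes when it does. We study it for exponential utility.

With discounting, the optimal plan for exponential utility is time-dependent (Jaquette, 1976; Chung and Sobel, 1987). Porteus (1975) proposed a recursive criterion that has a stationary optimum. Thoppe et al. (2026) gave model-free algorithms for this criterion and proved that it upper-bounds the direct one. They also built an irreducible MDP in which the Porteus-optimal policy becomes arbitrarily worse than another stationary policy, under the direct criterion, as the discount factor tends to one. Their example suggests that the surrogate is to blame, and that one should be greedy for the direct Q-values instead. This leads to two questions:

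1. *Which stationary policies are greedy for their own direct exponential-utility Q-values?*
2. *Does model-free learning with this greedy rule converge, and to what?*

Our **key contributions** are as follows.

- **Equilibrium characterization:** In irreducible MDPs with generic rewards and a long horizon, the Porteus-optimal policy is the only answer to the first question. It is thus the unique stationary time-consistent solution of the direct problem.
- **Almost-sure convergence:** In the same setting, greedy distributional Q-learning converges globally to this policy. We treat both i.i.d. and Markovian sampling. The same policy is reached when the distributions are stored on a fine finite grid.
- **A bound for all MDPs:** For every transition structure and discount factor, the equilibria and the limit points of the algorithm obey the Porteus optimal bound.
- **Limits of the result:** The characterization fails without irreducibility. At discount factor $1/2$, approximate equilibria are PPAD-hard to find even when all transition probabilities are positive.

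**Related work.** For the Porteus formulation, Naskar et al. (2026) obtained finite-time rates for the algorithms of Thoppe et al. (2026), and Mortensen and Talebi (2025) studied model-based sample complexity. Jonnalagadda et al. (2026) bounded the gap between the direct and recursive values of a fixed policy. Their bound vanishes with the risk parameter but grows with the horizon. We fix the risk parameter, and the two values may then be far apart.

Rowland et al. (2018) proved convergence of tabular categorical Q-learning when actions are chosen by their means and the optimal policy is unique. There, the means follow ordinary Q-learning. Exponential utility has a similar closure property when there is no discounting (Marthe et al., 2023), but discounting destroys it. For CVaR, Lim and Malik (2022) showed that the greedy rule can reach neither the static nor the recursive optimum. Pires et al. (2025) and Moghimi et al. (2026) change the algorithm, by augmenting the state or making the policy time-dependent. We know of no earlier convergence theorem for the plain greedy rule with discounted exponential utility.

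The closest structural results are vanishing-discount theorems for the *optimal plan*. They relate it to the average-reward eigenvalue problem of Howard and Matheson (1972); see Di Masi and Stettner (1999), Bäuerle et al. (2024), and Pitera and Stettner (2026). We use the same eigenvalue problem. Our objects are equilibria and learning trajectories, which solve no optimization problem. The equilibrium viewpoint goes back to Strotz (1955), and Jaśkiewicz and Nowak (2014) proved existence of equilibria in related risk-sensitive models.

## 2 Self-greedy policies for direct exponential utility

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite MDP with $S$ states and $\gamma\in(0,1)$. Action sets may depend on the state, and $\mathcal Z$ denotes the set of admissible state-action pairs. Fix $\lambda>0$ and put $\phi(s,a)=e^{-\lambda r(s,a)}$. For a stationary, possibly randomized policy $\pi$ and $u\in[0,2]$, define
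$$X_\pi(s,a;u)=\mathbb E^\pi_{s,a}\Big[\exp\Big(-\lambda u\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big)\Big].$$
The direct exponential utility is $X_\pi(1)$, and smaller values are better. The Porteus operator is
$$F(x)(s,a)=\phi(s,a)\sum_{s'}\mathcal P(s'|s,a)\big[\min_{a'}x(s',a')\big]^\gamma .$$
It is monotone and is a $\gamma$-contraction in the metric $\|\ln x-\ln x'\|_\infty$ (Thoppe et al., 2026). Let $x^*$ be its fixed point, and let $\pi^*$ be a deterministic policy that minimizes $x^*(s,\cdot)$ at each state.

Call $\pi$ **self-greedy** if $\pi(a|s)>0$ implies $a\in\arg\min_{a'}X_\pi(s,a';1)$. An agent who applies the direct utility afresh at every step, and expects to follow $\pi$ later, then has no reason to deviate. In other words, $\pi$ is a stationary Markov perfect equilibrium among the agent's successive selves.

**Proposition 1 (Existence and upper bound).** *For every finite MDP and every $\gamma$, a self-greedy policy exists. Every such policy satisfies $X_\pi(1)\le x^*$ componentwise.*

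To identify these policies we use two assumptions. Define the matrix
$$A_\pi(u)(s,s')=\sum_a\pi(a|s)\,\phi(s,a)^u\,\mathcal P(s'|s,a),$$
and write $P_\pi=A_\pi(0)$ and $A_\pi=A_\pi(1)$.

**Assumption 1 (Irreducibility).** $P_\pi$ is irreducible for every deterministic stationary $\pi$. It may be periodic.

**Assumption 2 (No ties).** Exactly one deterministic stationary policy minimizes the spectral radius of $A_\pi$.

Neither assumption involves $\gamma$. Given the first, the second holds for Lebesgue-almost every $r$. Indeed, if $\pi(s)\ne\pi'(s)$, the spectral radius of $A_\pi$ is strictly decreasing in $r(s,\pi(s))$, while that of $A_{\pi'}$ does not depend on it.

For a positive vector $y$, let $\operatorname{osc}(y)=\max\ln y-\min\ln y$. Products and ratios of vectors are componentwise.

**Theorem 2 (Self-greedy policies are Porteus-optimal).** *Under Assumption 1, there is $C$, depending only on $(\mathcal P,r,\lambda)$, such that every self-greedy $\pi$ satisfies*
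$$\operatorname{osc}\big(X_\pi(1)/x^*\big)\le C\sqrt{1-\gamma}.$$
*If Assumption 2 also holds, then for all $\gamma$ close enough to one, $\pi^*$ is unique and is the only self-greedy policy.*

**Remark.** The vectors $\ln X_\pi(1)$ and $\ln x^*$ can differ by order $1/(1-\gamma)$. By Theorem 2, this difference is almost the same at every state-action pair, so it cancels when actions are compared.

At a fixed discount factor, $x^*$ can be approximated by iterating $F$, but self-greedy policies can be intractable. Call $\pi$ *$\xi$-self-greedy* if every action it uses is within $\xi$ of minimizing $X_\pi(s,\cdot\,;1)$.

**Theorem 3 (Short horizons).** *Let $\gamma=1/2$ and $\lambda=\ln2$. Finding a $10^{-4}$-self-greedy policy is PPAD-hard, even when the rewards lie in $\{0,-2,-4\}$ and all transition probabilities are positive.*

### 2.1 Illustrative example: the counterexample of Thoppe et al.

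Take $\lambda=1$. At a state $s$, action $a$ pays $0$ and is followed by a reward of $4$ with probability $1/2$. Action $b$ pays $1/2$ and is followed by a reward of $4$ with probability $1/4$. Otherwise the second reward is $0$, and in all cases the chain returns to $s$ after two steps.

Thoppe et al. (2026) show that the policy $\pi_b$ that always plays $b$ is Porteus-optimal, while $X_{\pi_a}(1)/X_{\pi_b}(1)\to0$ as $\gamma\uparrow1$. Yet for every stationary $\pi$,
$$\frac{X_\pi(s,b;1)}{X_\pi(s,a;1)}=e^{-1/2}\,\frac{3+e^{-4\gamma}}{2(1+e^{-4\gamma})}<1 .$$
The agent would like to commit to $a$, but always prefers $b$ for the current step. Hence $\pi_b$ is the only self-greedy policy. The continuation cancels exactly here because of the return to $s$. Theorem 2 gives the same conclusion without such structure.

Now add a zero-reward initial state at which the agent chooses, irrevocably, between a copy of this MDP offering only $a$ and a copy offering only $b$. For $\gamma$ near one, the self-greedy choice is the first copy and the Porteus choice is the second. Thus Assumption 1 cannot simply be dropped.

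## 3 A model-free algorithm with greedy action selection

The algorithm stores a probability law $\eta_n(s,a)$ on $J=[-\|r\|_\infty/(1-\gamma),\,\|r\|_\infty/(1-\gamma)]$ for each pair. The initial laws are arbitrary. Write
$$X_n(s,a;u)=\int e^{-\lambda uz}\,\eta_n(s,a)(dz).$$
It also stores a deterministic policy $\pi_n$. To *refresh* this policy is to choose $\pi_n(s)\in\arg\min_aX_n(s,a;1)$ at every state, before the $n$-th transition is observed.

Given a transition $(s_n,a_n,s_n')$, let $\hat\eta_n$ be the law of $r(s_n,a_n)+\gamma Z$, where $Z\sim\eta_n(s'_n,\pi_n(s'_n))$. Only the sampled pair is updated:
$$\eta_{n+1}(s_n,a_n)=(1-\alpha_n)\,\eta_n(s_n,a_n)+\alpha_n\hat\eta_n. \tag{1}$$
We also allow *rounding at level $\delta\ge0$*, in which the mass of $\hat\eta_n$ is moved within $J$ by at most $\delta$ before the update. The categorical projection of Bellemare et al. (2017) onto a grid of mesh $\delta$ is an example. It makes the table finite-dimensional.

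**Remark.** Without rounding, the target for $X_n(s_n,a_n;1)$ is $\phi(s_n,a_n)X_n(s'_n,\pi_n(s'_n);\gamma)$. The one-timescale algorithm of Thoppe et al. (2026) replaces $X_n(\cdot\,;\gamma)$ by $X_n(\cdot\,;1)^\gamma$, which makes the update monotone. In (1), the action is chosen at $u=1$ but evaluated at $u=\gamma$, and monotonicity is lost.

## 4 Almost-sure Convergence

**Assumption 3 (Sampling).** One of the following holds.

- **(G) Generative model.** The pairs $(s_n,a_n)$ are i.i.d. uniform on $\mathcal Z$, and $s'_n\sim\mathcal P(\cdot|s_n,a_n)$. The step sizes $\alpha_n\in(0,1]$ are deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The policy is refreshed at every step.
- **(M) Markovian sampling.** The data form one trajectory of a stationary behavior policy whose chain on $\mathcal Z$ is irreducible. The step size is the reciprocal of the number of visits to $(s_n,a_n)$ so far, including the current one. The policy is refreshed at $n=1,4,9,\dots$.

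Both schemes make all pairs learn at the same asymptotic speed.

**Theorem 4 (Convergence to the Porteus policy).** *Let Assumption 3 hold.*

1. *For every finite MDP and every $\gamma$, the unrounded algorithm satisfies $\limsup_nX_n(1)\le x^*$ almost surely.*
2. *Under Assumptions 1 and 2, there is $\gamma_0<1$, depending only on $(\mathcal P,r,\lambda)$, such that the following holds for $\gamma>\gamma_0$. Almost surely, the unrounded algorithm has $\pi_n=\pi^*$ for all large $n$, and each $\eta_n(s,a)$ converges weakly to the law of the return of $\pi^*$ from $(s,a)$.*
3. *In the setting of statement 2, for each $\gamma>\gamma_0$ there is $\delta_0>0$ such that rounding at any level $\delta\le\delta_0$ still gives $\pi_n=\pi^*$ for all large $n$, almost surely.*

In the example of Section 2.1, with $\gamma$ near one, the algorithm therefore converges to $\pi_b$. It does so even when initialized at the exact return distributions of the better policy $\pi_a$.

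## 5 Outline of the Proofs

### 5.1 Reduction to a perturbed power method

Limit points of (1) lie on solutions of a differential inclusion that are defined for all real times. These solutions can be written in terms of state-indexed Laplace transforms $V_t(s;u)$. At $u=1$ they satisfy
$$\dot V_t(1)=G\big(b_tV_t(1)\big)-V_t(1),\qquad b_t=V_t(\gamma)/V_t(1),$$
where $G$ is the undiscounted exponential Bellman operator. If $b_t$ is nearly constant across states, this is a power method, and $V_t(1)$ aligns with the positive eigenvector of $G$. The Porteus fixed point aligns with the same vector.

### 5.2 Curvature analysis

The number $-\ln b_t(s)$ is a rescaled slope of the convex function $u\mapsto\ln V_t(s;u)$. By irreducibility, these functions differ across states by a bounded amount. Their rescaled slopes can therefore differ only if they bend sharply near $u=1$.

Sharp bends cannot be excluded in advance, because the iterates mix the returns of different past policies. However, the dynamics transport slopes from smaller to larger $u$. A bend that crosses $u=1$ lowers the slope there, and the slope recovers only slowly. Since the slope is bounded, bends are rare. The greedy policy is then correct outside an $O(\sqrt{1-\gamma})$ fraction of the time.

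### 5.3 From most times to all times

If the policy is usually correct, the transforms are close to those of the correct stationary policy. The same curvature estimate shows that the latter have no sharp bend. Convexity then rules out sharp bends at every time.

## 6 Conclusions

In generic irreducible MDPs with long horizons, the Porteus policy is what an agent with direct exponential utility plays in stationary equilibrium. It is also what greedy distributional Q-learning finds. In this regime, the scalar algorithms of Thoppe et al. (2026) learn the same policy without storing distributions.

Our threshold $\gamma_0$ depends on the MDP, and we have not optimized it. We do not know whether convergence persists with ties, with unequal learning speeds, or with per-step refreshing along a single trajectory.

## Appendix A: Limiting Trajectories

Put $\varepsilon=1-\gamma$ and $R=\lambda\|r\|_\infty$. Positive constants $C,c$ may change from line to line. They, and the meaning of "small $\varepsilon$", depend only on $(\mathcal P,r,\lambda)$.

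Let $\mathcal X\subset C[0,2]$ be the set of functions $u\mapsto\int e^{-\lambda uz}\eta(dz)$, where $\eta$ is a law on $J$. It is compact, and is homeomorphic to the set of such laws with the weak topology. For $X\in\mathcal X$, the function $\ln X$ is convex, is $(R/\varepsilon)$-Lipschitz, and vanishes at $0$. In particular,
$$e^{-2R}\le X(\gamma u)/X(u)\le e^{2R}. \tag{2}$$

A **trajectory** is a Lipschitz path $X_t\in\mathcal X^{\mathcal Z}$, $t\in\mathbb R$, together with a measurable family of stationary policies $\pi_t$, such that for each $(s,a,u)$ and almost every $t$,
$$\dot X_t(s,a;u)=\phi(s,a)^u\sum_{s',a'}\mathcal P(s'|s,a)\,\pi_t(a'|s')\,X_t(s',a';\gamma u)-X_t(s,a;u). \tag{3}$$
It is **greedy** if, for almost every $t$, each $\pi_t(\cdot|s)$ is supported on $\arg\min_aX_t(s,a;1)$.

In a **$\delta$-trajectory**, the two sides of (3) may differ by at most $K\delta$. Here $K$ is a common Lipschitz constant on $J$ of the maps $z\mapsto e^{-\lambda uz}$, $u\in[0,2]$.

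Every stationary $\pi$ gives a constant trajectory $(X_\pi,\pi)$. It is greedy exactly when $\pi$ is self-greedy.

The next lemma follows the differential-inclusion method of Benaïm et al. (2005).

**Lemma 5.** *Under Assumption 3 with rounding level $\delta$, almost surely every limit point of $(X_n)$ is the time-zero value of a greedy $\delta$-trajectory. If $\delta_k\to0$, then any sequence of greedy $\delta_k$-trajectories has a subsequence whose paths converge locally uniformly to the path of a greedy trajectory.*

*Proof.* Set $t_n=\sum_{m<n}\alpha_m/|\mathcal Z|$ under (G), and $t_n=\ln n$ under (M). We first claim that, almost surely, for all $i\in\mathcal Z$, $(s',a')\in\mathcal Z$ and $T>0$,
$$\sup_{m\ge n:\ t_m\le t_n+T}\Big|\sum_{k=n}^{m-1}\big(\alpha_k\mathbf 1\{(s_k,a_k)=i\}-(t_{k+1}-t_k)\big)\,\pi_k(a'|s')\Big|\longrightarrow0 . \tag{4}$$

Under (G), these sums are increments of an $L^2$-bounded martingale.

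Under (M), let $\nu_i>0$ be the stationary probability of $i$. By exponential concentration for finite irreducible chains and Borel–Cantelli, the block $[j^2,(j+1)^2)$ contains $(1+o(1))\,2j\nu_i$ visits to $i$. Each has step size $(1+o(1))/(\nu_ij^2)$. Their total is therefore $(1+o(1))$ times the length of the block on the $t$-scale. The policy is constant on each block, and the block lengths tend to zero. This proves (4).

Interpolate $(X_n,\pi_n)$ as constants on $[t_n,t_{n+1})$, and shift time along a subsequence that gives the limit point. Summing (4) over $a'$ shows that the shifted paths are uniformly Lipschitz, up to an error that vanishes on compact time intervals. Along a further subsequence, the paths converge locally uniformly and the policies converge weak-* in $L^\infty$.

Decompose the target for $X_n(i;u)$ into the conditional mean of the unrounded target, a bounded martingale difference, and a rounding error of at most $K\delta$. The martingale differences, weighted by the step sizes, have a convergent sum for every rational $u$, almost surely. Approximating the limit path by step functions and applying (4) now gives the integrated form of (3), with error at most $K\delta$ per unit time. Continuity extends this to all $u$.

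If $a$ is not a minimizer of the limit $X_t(s,\cdot\,;1)$, then the approximating policies eventually avoid $a$ at $s$ on a neighborhood of $t$. Here we use that the time since the last refresh vanishes on the $t$-scale. Hence the limit is greedy.

For the second claim, (3) makes the paths uniformly Lipschitz. We extract limits in the same way and pass to the limit in the integrated equation and in the greedy condition. ∎

**Proof of Proposition 1 and Theorem 4(1).** The map $\pi\mapsto X_\pi(1)$ is continuous, being a uniform limit of finite-horizon expectations. So the set of policies greedy for $X_\pi(1)$ is nonempty and convex, and depends on $\pi$ with closed graph. Kakutani's theorem gives a self-greedy policy.

Along a greedy trajectory, Jensen's inequality $X_t(\gamma)\le X_t(1)^\gamma$ and (3) give
$$X_t(1)\le\int_0^\infty e^{-\tau}F\big(X_{t-\tau}(1)\big)\,d\tau .$$
The componentwise supremum $U=\sup_tX_t(1)$ therefore satisfies $U\le F(U)$. By monotonicity, $U\le F^k(U)\to x^*$. Apply this to constant trajectories and to the trajectories of Lemma 5. ∎

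## Appendix B: Estimates for Irreducible MDPs

Assumption 1 holds throughout this appendix.

### B.1 The undiscounted operator

Let $G(y)(s)=\min_a\phi(s,a)\sum_{s'}\mathcal P(s'|s,a)y(s')$. Choose a deterministic $\pi^\circ$ that minimizes the spectral radius of $A_\pi$. Let $\rho\in[e^{-R},e^R]$ be this radius, and $v>0$ the Perron vector of $A_{\pi^\circ}$.

We have $G(v)=\rho v$. Otherwise, a policy $\pi$ attaining $G(v)$ would satisfy $A_\pi v\le\rho v$ with strict inequality somewhere, and irreducibility would make its spectral radius smaller than $\rho$. In particular, $A_\pi v\ge\rho v$ for every $\pi$. Put
$$w(s,a)=\phi(s,a)\sum_{s'}\mathcal P(s'|s,a)v(s').$$

**Lemma 6 (Spreading).** *Let $\theta\in(0,1]$. Suppose $y_\tau\ge0$ is Lipschitz and $\dot y_\tau\ge\theta P_{\pi_\tau}y_\tau-\theta^{-1}y_\tau$ almost everywhere on $[t,t+1]$. Then $\min y_{t+1}\ge c_\theta\max y_t$, where $c_\theta>0$ depends only on $\theta$ and $\mathcal P$.*

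*Proof.* Let $p$ be the smallest positive transition probability. For every nonempty proper $B\subset\mathcal S$, some state outside $B$ enters $B$ with probability at least $p$ under every action. If not, some policy would never reach $B$ from its complement.

We can thus order the states $s_1,\dots,s_S$ so that $s_1$ maximizes $y_t$ and, for $k\ge2$, every action at $s_k$ enters $\{s_1,\dots,s_{k-1}\}$ with probability at least $p$. We have $y_\tau(s_1)\ge e^{-1/\theta}y_t(s_1)$ on the whole interval. For $k\ge2$ and $\tau\in[t+(k-1)/S,\,t+1]$,
$$y_\tau(s_k)\ge\theta p\,e^{-1/\theta}\int_{\tau-1/S}^{\tau}\min_{j<k}y_\sigma(s_j)\,d\sigma .$$
Induction on $k$ completes the proof. ∎

**Lemma 7 (Tracking).** *Let $y_t>0$, $t\in\mathbb R$, be locally Lipschitz and solve $\dot y_t=G(b_ty_t)-y_t$, where $b_t\in[e^{-2R},e^{2R}]^S$ is measurable. Then $\operatorname{osc}(y_t)\le C$ and*
$$\operatorname{osc}(y_t/v)\le C\int_0^\infty e^{-c\tau}\operatorname{osc}(b_{t-\tau})\,d\tau .$$

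*Proof.* The maximum of $y$ grows by at most a constant factor in unit time. Lemma 6 with $\theta=e^{-3R}$ then gives the first claim.

Let $\underline b_\tau$ and $\overline b_\tau$ be the smallest and largest entries of $b_\tau$. Fix $t$ and put $\tilde y_\tau=y_\tau\exp\big(-\int_t^\tau(\rho\underline b_\sigma-1)\,d\sigma\big)$. Then
$$\dot{\tilde y}=G(b\tilde y)-\rho\underline b\,\tilde y .$$
Let $m$ and $M$ be the minimum and maximum of $y_t/v$.

For a lower bound, choose $\pi_\tau$ attaining $G(\tilde y_\tau)$. Since $A_{\pi_\tau}v\ge\rho v$, the difference $d_\tau=\tilde y_\tau-mv$ satisfies
$$\dot d\ge\underline b\,(A_{\pi_\tau}d-\rho d),\qquad d_t\ge0 .$$
The off-diagonal coefficients are nonnegative, so $d$ stays nonnegative. Lemma 6 gives $\tilde y_{t+1}\ge(m+c(M-m))v$ for some $c\in(0,1)$.

For an upper bound, use $\dot{\tilde y}\le\overline bA_{\pi^\circ}\tilde y-\rho\underline b\,\tilde y$. Comparison with multiples of $v$ gives
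$$\tilde y_{t+1}\le Mv\exp\Big(\rho\int_t^{t+1}(\overline b_\tau-\underline b_\tau)\,d\tau\Big).$$
Since $m+c(M-m)\ge m^{1-c}M^c$, the two bounds yield
$$\operatorname{osc}(y_{t+1}/v)\le(1-c)\operatorname{osc}(y_t/v)+C\int_t^{t+1}\operatorname{osc}(b_\tau)\,d\tau .$$
Iterate this backward in time and use the first claim. ∎

Lemma 7 applies to the Porteus fixed point. The operator $F$ preserves $[e^{-R/\varepsilon},e^{R/\varepsilon}]^{\mathcal Z}$, so this box contains $x^*$. The vector $y(s)=\min_ax^*(s,a)$ satisfies $y=G(by)$ with $b=y^{-\varepsilon}\in[e^{-R},e^R]^S$. We obtain in turn $\operatorname{osc}(y)\le C$, $\operatorname{osc}(b)\le C\varepsilon$, and $\operatorname{osc}(by/v)\le C\varepsilon$. As $x^*(s,a)=\phi(s,a)\sum_{s'}\mathcal P(s'|s,a)(by)(s')$,
$$\operatorname{osc}(x^*/w)\le C\varepsilon. \tag{5}$$

### B.2 State transforms and their curvature

Given any trajectory, define
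$$V_t(s;u)=\int_0^\infty e^{-\tau}\sum_a\pi_{t-\tau}(a|s)\,X_{t-\tau}(s,a;u)\,d\tau .$$
Each $V_t(s;\cdot)$ belongs to $\mathcal X$. Since $X_t$ is bounded, integrating (3) from $-\infty$ gives
$$X_t(s,a;u)=\phi(s,a)^u\sum_{s'}\mathcal P(s'|s,a)V_t(s';\gamma u), \tag{6}$$
and consequently
$$\dot V_t(u)=A_{\pi_t}(u)V_t(\gamma u)-V_t(u). \tag{7}$$
By (2), the first term on the right of (7) lies between $e^{-4R}P_{\pi_t}V_t(u)$ and $e^{4R}P_{\pi_t}V_t(u)$. Lemma 6 therefore yields
$$\operatorname{osc}(V_t(u))\le C\qquad\text{for all }t\in\mathbb R,\ u\in[0,2]. \tag{8}$$

Fix a state $s_0$ and write
$$L_t(u)=\ln V_t(s_0;u),\qquad\Delta_t(h)=L_t(1+h)-2L_t(1)+L_t(1-h),\qquad b_t=\frac{V_t(\gamma)}{V_t(1)} .$$
The number $-\varepsilon^{-1}\ln b_t(s)$ is the slope of the convex function $\ln V_t(s;\cdot)$ over $[1-\varepsilon,1]$. For $h\in[\varepsilon,1]$, it lies between the slopes over $[1-h,1]$ and $[1,1+h]$. Together with (8), this gives
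$$\operatorname{osc}(b_t)\le\frac\varepsilon h\big(\Delta_t(h)+C\big). \tag{9}$$

If the trajectory is greedy, (6) and (7) give $\dot V_t(1)=G(b_tV_t(1))-V_t(1)$. Lemma 7 and (6) then imply
$$\operatorname{osc}\big(X_t(1)/w\big)\le\operatorname{osc}(b_t)+C\int_0^\infty e^{-c\tau}\operatorname{osc}(b_{t-\tau})\,d\tau. \tag{10}$$

The next lemma is the main estimate. It does not require the trajectory to be greedy.

**Lemma 8 (Curvature lowers the slope).** *There is a constant $C_1$ such that the following holds for small $\varepsilon$ and all $h\in[\sqrt\varepsilon,1/2]$. Put $T=C_1h/\varepsilon$ and $D_t=L_t(1+h)-L_t(1)$. Then every trajectory satisfies*
$$\Delta_t(h)\le D_t-D_{t+T}+Ch^2/\varepsilon .$$
*In particular, $\Delta(h)\le Ch^2/\varepsilon$ on the constant trajectory of any stationary policy.*

*Proof.* We proceed in three steps.

**Step 1: Poisson representation.** Take a rate-one Poisson process on $[t,t+T]$, with points $\tau_0>\dots>\tau_{N-1}$. Starting at $s_0$, draw $a_k\sim\pi_{\tau_k}(\cdot|s_k)$ and $s_{k+1}\sim\mathcal P(\cdot|s_k,a_k)$. Let $Y=\sum_{k<N}\gamma^k\ln\phi(s_k,a_k)$, so that $|Y|\le RN$. Iterating variation of constants in (7) gives
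$$V_{t+T}(s_0;u)=\mathbb E\big[e^{uY}V_t(s_N;\gamma^Nu)\big].$$
By (8),
$$\Big|L_{t+T}(u)-\ln\sum_{n\ge0}\omega_n(u)\Big|\le C,\qquad\text{where }\ \omega_n(u)=\mathbb E\big[e^{uY}\mathbf 1\{N=n\}\big]\,e^{L_t(\gamma^nu)}. \tag{11}$$

**Step 2: Only $n$ of order $T$ matters.** For $u\le2$ we have $|L_t(\gamma^nu)-L_t(u)|\le2Rn$. Hence
$$\frac{(Te^{-4R})^n}{n!}\le e^{T-L_t(u)}\,\omega_n(u)\le\frac{(Te^{4R})^n}{n!}.$$
The lower bounds sum to $\exp(Te^{-4R})$.

For $c_1\in(0,1)$, the upper bounds over $n<c_1T$ sum to at most $\exp\big(T(c_1\ln(1/c_1)+c_1e^{4R})\big)$. Choose $c_1$ so that this is at most $\exp(Te^{-4R}/2)$. With $c_2=e^{1+4R}$, the upper bounds over $n>c_2T$ sum to at most $e^{-c_2T}\exp(eTe^{4R})=1$.

Set $C_1=3/c_1$. Then $T\ge C_1/\sqrt\varepsilon$ is large when $\varepsilon$ is small. So the terms with $c_1T\le n\le c_2T$ carry at least half of $\sum_n\omega_n(u)$.

**Step 3: Convexity.** For these $n$,
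$$\gamma^n(1+h)\le e^{-3h}(1+h)\le e^{-2h}\le1-h .$$
The slope of $L_t$ over $[\gamma^n,\gamma^n(1+h)]$ is thus at most its slope over $[1-h,1]$. It follows that
$$\ln\frac{\omega_n(1+h)}{\omega_n(1)}\le hRn+\gamma^n\big(L_t(1)-L_t(1-h)\big)\le L_t(1)-L_t(1-h)+2hRn .$$
The last inequality uses $1-\gamma^n\le n\varepsilon$ and $|L_t(1)-L_t(1-h)|\le hR/\varepsilon$.

Now apply Step 2 at $u=1+h$, and (11) at $u=1$ and $u=1+h$. This gives
$$D_{t+T}\le L_t(1)-L_t(1-h)+2hRc_2T+C\le D_t-\Delta_t(h)+Ch^2/\varepsilon,$$
where we used $h^2/\varepsilon\ge1$. ∎

## Appendix C: Analysis of Equilibria and of the Learning Algorithm

Any deterministic policy that minimizes $w(s,\cdot)$ at every state has $A_\pi v=\rho v$, and so has spectral radius $\rho$. Under Assumption 2 it must equal $\pi^\circ$. Hence there is $g>0$, independent of $\gamma$, such that
$$\operatorname{osc}(x/w)<g\quad\Longrightarrow\quad\pi^\circ\text{ is the only policy greedy for }x. \tag{12}$$
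By (5), $\pi^*$ is then unique and equals $\pi^\circ$ for small $\varepsilon$.

### C.1 Proof of Theorem 2

Let $\pi$ be self-greedy and consider its constant trajectory. Lemma 8 and (9), with $h=\sqrt\varepsilon$, give $\operatorname{osc}(b)\le C\sqrt\varepsilon$. By (10),
$$\operatorname{osc}(X_\pi(1)/w)\le C\sqrt\varepsilon .$$
Together with (5), this proves the stated bound for small $\varepsilon$. For the remaining $\varepsilon$, the bound follows from $\operatorname{osc}(X_\pi(1)/x^*)\le4R/\varepsilon$ after enlarging $C$.

Under Assumption 2 and for small $\varepsilon$, (12) forces $\pi=\pi^\circ=\pi^*$. A self-greedy policy exists by Proposition 1, so $\pi^*$ is one. ∎

### C.2 Uniqueness of the greedy trajectory

**Lemma 9.** *Under Assumptions 1 and 2 and for small $\varepsilon$, every greedy trajectory satisfies $X_t=X_{\pi^\circ}$ and $\operatorname{osc}(X_t(1)/w)<g$ for all $t$.*

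*Proof.* We again use three steps.

**Step 1: The policy is usually correct.** Take $h=\sqrt\varepsilon$ in Lemma 8. Then $T=C_1/\sqrt\varepsilon$ and $|D_t|\le R/\sqrt\varepsilon$. On any interval $I$ of length $1/\varepsilon$,
$$\int_I\Delta_t(h)\,dt\le2T\sup_t|D_t|+C/\varepsilon\le C/\varepsilon .$$
By (9), $\int_I\operatorname{osc}(b_t)\,dt\le C/\sqrt\varepsilon$. By (10) and Fubini's theorem, the same bound holds for $\int_I\operatorname{osc}(X_t(1)/w)\,dt$.

Let $B=\{t:\pi_t\ne\pi^\circ\}$. Markov's inequality and (12) give
$$|B\cap I|\le C/\sqrt\varepsilon. \tag{13}$$

**Step 2: Comparison with the stationary transform.** Let $V^\circ$ be the state transform of the constant trajectory of $\pi^\circ$. By (7), $V^\circ(u)=A_{\pi^\circ}(u)V^\circ(\gamma u)$. Therefore
$$K_u(s,s')=A_{\pi^\circ}(u)(s,s')\,\frac{V^\circ(s';\gamma u)}{V^\circ(s;u)}$$
is a stochastic matrix. The ratio $f_t=V_t/V^\circ$ satisfies
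$$\dot f_t(u)=K_uf_t(\gamma u)-f_t(u)+q_t(u)f_t(u),\qquad q_t(u)=\frac{\big(A_{\pi_t}(u)-A_{\pi^\circ}(u)\big)V_t(\gamma u)}{V_t(u)} .$$
By (2) and (8), $|q_t(s;u)|\le C\mathbf 1_B(t)$.

Let $(\sigma_\tau,u_\tau)$ start at $(s,u)$ and jump at rate one, from $(\sigma,u')$ to $(\sigma',\gamma u')$ with probability $K_{u'}(\sigma,\sigma')$. For $M>0$, the Feynman–Kac formula gives
$$f_t(s;u)=\mathbb E\Big[\exp\Big(\int_0^Mq_{t-\tau}(\sigma_\tau;u_\tau)\,d\tau\Big)\,f_{t-M}(\sigma_M;\gamma^Nu)\Big],$$
where $N$ is Poisson with mean $M$. We always have $|\ln f_\tau(s;u)|\le2Ru/\varepsilon$. Using Jensen's inequality for the lower bound, we obtain
$$|\ln f_t(s;u)|\le C\,\big|B\cap[t-M,t]\big|+\ln\mathbb E\exp\big(4R\gamma^N/\varepsilon\big). \tag{14}$$

Choose $M=2\varepsilon^{-1}\ln(1/\varepsilon)$. Then $\gamma^{M/2}\le\varepsilon$ and $\mathbb P(N<M/2)\le e^{-M/8}$. For small $\varepsilon$, the expectation in (14) is thus at most $e^{4R}+e^{4R/\varepsilon-M/8}\le C$. By (13),
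$$\sup_{t,s,u}|\ln f_t(s;u)|\le C\varepsilon^{-1/2}\ln(1/\varepsilon). \tag{15}$$

**Step 3: The policy is always correct.** Now take $h=\varepsilon^{1/4}$. By Lemma 8, the second difference of $\ln V^\circ(s_0;\cdot)$ at this scale is at most $C\varepsilon^{-1/2}$. With (15), this gives
$$\Delta_t(h)\le C\varepsilon^{-1/2}\ln(1/\varepsilon)\qquad\text{for every }t .$$
From (9) and (10),
$$\sup_t\operatorname{osc}\big(X_t(1)/w\big)\le C\varepsilon^{1/4}\ln(1/\varepsilon),$$
which is less than $g$ for small $\varepsilon$. By (12), $B$ has measure zero.

Finally, keep $\varepsilon$ fixed and let $M\to\infty$ in (14). We get $f_t\equiv1$, and (6) gives $X_t=X_{\pi^\circ}$. ∎

### C.3 Proof of Theorem 4(2) and 4(3)

Choose $\gamma_0$ so that, for $\gamma>\gamma_0$, Lemma 9 applies and $\pi^*=\pi^\circ$. Let
$$O=\{X\in\mathcal X^{\mathcal Z}:\operatorname{osc}(X(1)/w)<g\}.$$
This set is open, and by (12) the only greedy policy on it is $\pi^*$.

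Without rounding, Lemmas 5 and 9 show that $X_{\pi^*}\in O$ is almost surely the only limit point of $(X_n)$. By compactness, $X_n\to X_{\pi^*}$. This is the claimed weak convergence, and it implies $\pi_n=\pi^*$ for all large $n$.

For rounding, fix $\gamma>\gamma_0$. There is $\delta_0>0$ such that every greedy $\delta$-trajectory with $\delta\le\delta_0$ has $X_0\in O$. Otherwise, the second part of Lemma 5 would produce a greedy trajectory with $X_0\notin O$, contradicting Lemma 9. For $\delta\le\delta_0$, all limit points of $(X_n)$ therefore lie in $O$, almost surely. By compactness, $X_n\in O$ for all large $n$, and so $\pi_n=\pi^*$ eventually. ∎

## Appendix D: Proof of Theorem 3

We encode circuit values by action probabilities, as Daskalakis et al. (2022) do for stochastic games. The reduction is from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance consists of variables and gates, with each variable the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to the following rules.

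- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Construction of the MDP.** For a stationary $\pi$, write $V(s;u)=\sum_a\pi(a|s)X_\pi(s,a;u)$, and extend this linearly to distributions over states. Create absorbing states $z_0,z_1,z_2$ with rewards $0,-2,-4$, so that $V(z_j;u)=16^{ju}$.

Let $\ell_0$ put mass $4/5$ on $z_0$ and $1/5$ on $z_2$. Let $\ell_1$ put mass one on $z_1$. Then
$$V(\ell_0;\tfrac12)=V(\ell_1;\tfrac12)=4,\qquad V(\ell_0;\tfrac14)=1.6,\qquad V(\ell_1;\tfrac14)=2 .$$
For $\theta\in\{1/4,3/4\}$, let $k_\theta$ be the distribution on $\{z_0,z_1\}$ with $V(k_\theta;\frac12)=1.6+0.4\theta$.

Each variable $x$ is a state with reward zero and actions $0$ and $1$. Action $j$ has next-state distribution $0.99\,\ell_j+0.01\,\mu_{x,j}$, where $\mu_{x,j}$ depends on the gate with output $x$:

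- For NOR, $\mu_{x,0}=k_{1/4}$, and $\mu_{x,1}$ is uniform on the two inputs.
- For PURIFY, $\mu_{x,0}$ is the input state. We take $\mu_{x,1}=k_{1/4}$ for the first output and $\mu_{x,1}=k_{3/4}$ for the second.

**The action comparisons.** Let $p_x=\pi(1|x)$. All returns lie in $[-8,0]$, so $V(\cdot\,;\frac14)\in[1,4]$. It follows that
$$\big|V(x;\tfrac12)-(1.6+0.4p_x)\big|\le0.03$$
and
$$X_\pi(x,1;1)-X_\pi(x,0;1)=0.01\,\big[V(\mu_{x,1};\tfrac12)-V(\mu_{x,0};\tfrac12)\big].$$
Each output thus compares the mean of its input probabilities with its threshold $\theta$. Whenever these differ by at least $1/4$, one action is worse than the other by at least $7\cdot10^{-4}$.

**Positive transitions.** Mix every transition distribution with the uniform distribution, giving the latter weight $10^{-7}$. Couple the original and perturbed processes under the same policy. Their first disagreement occurs at time $t\ge1$ with probability at most $10^{-7}$, and then changes the return by at most $8\cdot2^{-t}$.

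The map $z\mapsto2^{-z}$ is $178$-Lipschitz on $[-8,0]$. So each entry of $X_\pi(1)$ changes by less than $2\cdot10^{-4}$, and the margins above remain at least $3\cdot10^{-4}$. A $10^{-4}$-self-greedy policy of the perturbed MDP therefore never uses the worse action in such a comparison.

**Decoding.** Assign to $x$ the value $p_x$ if $p_x\in\{0,1\}$, and $\bot$ otherwise.

At a NOR gate, the output is $1$ if the mean input probability is $0$, and it is $0$ if the mean is at least $1/2$.

At a PURIFY gate with input probability $p$, the first output is $1$ if $p\ge1/2$ and $0$ if $p=0$. The second output is $0$ if $p\le1/2$ and $1$ if $p=1$.

All gate conditions hold, and the reduction takes polynomial time. ∎
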